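# A short proof of strong convergence for two extragradient methods for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Rehman, Gibali, Kumam and Sitthithakerngkiet proposed two Mann-type extragradient methods, with fixed and adaptive step size, for pseudomonotone equilibrium problems in real Hilbert spaces. We give a short, self-contained proof that both converge strongly to the solution of least norm. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences and no division into cases, and it allows more general weights. We keep the original solvability, convexity and semicontinuity assumptions, with one necessary correction elsewhere: the Lipschitz-type inequality must also hold at iterates outside the feasible set. The original proof uses it there, and an example shows that both methods can fail if it holds on the feasible set only.

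**Keywords** Equilibrium problem · Subgradient extragradient method · Strong convergence · Minimum-norm solution

**Mathematics Subject Classification** 65K15 · 47H05 · 47J25

## 1 Introduction

Let $\mathbb K$ be a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ satisfy $f(y,y)=0$ for $y\in\mathbb K$. This paper concerns the *equilibrium problem* of Muu and Oettli [10] and Blum and Oettli [4]:

$$\text{Find } q\in\mathbb K \text{ such that } f(q,y)\ge 0\quad\forall\,y\in\mathbb K. \tag{EP}$$

Its solution set is written $\Omega$. Variational inequalities and fixed point problems are special cases.

Tran et al. [15] carried Korpelevich's extragradient method [8] over to (EP). Hieu [7] obtained a strongly convergent version by combining a Halpern step with the half-space construction of Censor et al. [5]. Rehman et al. [11] used instead the Mann-type update

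$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_np_n,$$

where $p_n$ is the extragradient point. Their main results, Theorems 3.1 and 3.4 of [11], assert strong convergence to the least-norm solution $P_\Omega(0)$ for a fixed and an adaptive step size.

The proof in [11] follows the usual pattern. It first bounds the iterates. It then derives one recursion for the residuals and another suited to Xu's lemma [16], and invokes the convexity of $\Omega$ and the variational characterization of $P_\Omega$. Finally it runs a compactness argument in each of two cases, the second through Maingé's lemma [9].

The shortest variant of this pattern known to us uses the lemma of Saejung and Yotkaew [13]. That lemma packages the two cases in one statement on real sequences, but leaves the other steps in place. One can also appeal to a general convergence theorem for Halpern iterations, such as that of Aoyama et al. [2] (see [1, Theorem 5.3]), which moves the work into the cited theorem. This suggests a question:

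*Can strong convergence be read off directly from a single recursion?*

We show that it can. Regarding $x_{n+1}$ as a weighted mean of $x_n$, $p_n$ and $0$ gives the recursion (7) below. We examine it only at the steps where the distance to the solution fails to drop appreciably. At those steps it becomes inequality (8), which bounds the iterates, forces the residuals to zero and identifies the limit. Neither the sequence lemmas of [9, 13, 16] nor the convexity of $\Omega$ is used.

The ingredients have precedents. Estimate (6) is the usual extragradient inequality [5, 7, 11, 15] with the test point left free, and Lemma 3.2 is the step size argument of [11, 12]. Recursion (7) is a discrete counterpart of an inequality used for Tikhonov-regularized flows by Cominetti et al. [6]. Playing a fixed rate of decrease against a divergent series is classical for subgradient methods [14], and going back to the last exceptional index is the idea behind Maingé's lemma [9]. Our contribution is to combine these so that the remaining steps of the usual proof become unnecessary.

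One hypothesis of [11] has to be corrected. The Lipschitz-type inequality is stated there for points of $\mathbb K$, but is applied in [11, (12) and (53)] to $x_n$ and $p_n$, which may lie outside $\mathbb K$. We assume it in the form in which it is used. With the literal wording both theorems are false (Example 5.1).

Section 2 records two elementary facts, and Section 3 proves the convergence theorems. Section 4 specializes them, and Section 5 contains the example.

## 2 Preliminaries

We use the standard facts that bounded sequences in $\mathbb E$ have weakly convergent subsequences, that closed convex sets are weakly closed, and that the norm is weakly lower semicontinuous [3].

**Lemma 2.1**

(i) *If $v=\sum_i\lambda_iv_i$ is a finite convex combination and $z\in\mathbb E$, then*
$$\|v-z\|^2+\sum_i\lambda_i\|v_i-v\|^2=\sum_i\lambda_i\|v_i-z\|^2 .$$

(ii) *Let $g$ be a real convex function on a convex set $C\subset\mathbb E$, let $x\in\mathbb E$, and let $p$ minimize $h=g+\|\cdot-x\|^2$ over $C$. Then $h(p)+\|p-z\|^2\le h(z)$ for all $z\in C$.*

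*Proof* (i) Expand $\|(v_i-v)+(v-z)\|^2$ and use $\sum_i\lambda_i(v_i-v)=0$.

(ii) For $0<t<1$,
$$h(p)\le h((1-t)p+tz)\le(1-t)h(p)+th(z)-t(1-t)\|p-z\|^2.$$
Subtract $(1-t)h(p)$, divide by $t$ and let $t\to0$. □

## 3 Main results

We work under the following conditions.

**(f1)** For $x,y\in\mathbb K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(f2)** There are $c_1,c_2>0$ such that, for all $y\in\mathbb K$ and $x,z\in\mathbb E$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2. \tag{1}$$

**(f3)** If $y_n\in\mathbb K$ and $y_n\rightharpoonup w$, then $\limsup_n f(y_n,z)\le f(w,z)$ for all $z\in\mathbb K$.

**(f4)** For every $x\in\mathbb E$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

Apart from the range of $x$ and $z$ in (f2), these are the conditions of [11]. Our proofs need (1) only at the triples $(x_n,y_n,p_n)$, exactly where [11] applies it. We put $c=\max\{c_1,c_2\}$.

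The weights are required to satisfy

$$\alpha_n,\beta_n>0,\qquad \alpha_n+\beta_n\le1,\qquad \sum_n\alpha_n=\infty,\qquad \frac{\alpha_n}{\beta_n}\to0. \tag{2}$$

In particular $\alpha_n\to0$. In [11] the weights are called $\varphi_n=\alpha_n$ and $\phi_n=\beta_n$. There $\alpha_n\to0$ and $\beta_n$ stays above a constant $a$, which is understood to be positive (as [11, (32)] requires). Thus (2) covers those weights.

---

**Algorithm 1** (Fixed step size [11])

**Step 0.** Take $x_0\in\mathbb E$, weights satisfying (2), and $\zeta_n\equiv\zeta\in(0,\frac1{2c})$.

**Step 1.** Let
$$y_n=\arg\min_{y\in\mathbb K}\{\zeta_nf(x_n,y)+\tfrac12\|x_n-y\|^2\}.$$

**Step 2.** Choose a subgradient $\omega_n$ of $f(x_n,\cdot)$ at $y_n$ such that
$$\mathbb E_n=\{z\in\mathbb E:\langle x_n-\zeta_n\omega_n-y_n,z-y_n\rangle\le0\}$$
contains $\mathbb K$, and let
$$p_n=\arg\min_{y\in\mathbb E_n}\{\zeta_nf(y_n,y)+\tfrac12\|x_n-y\|^2\}.$$

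**Step 3.** Let $x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_np_n$, and repeat from Step 1 with $n+1$ in place of $n$.

---

The inclusion $\mathbb K\subset\mathbb E_n$ says that $x_n-\zeta_n\omega_n-y_n$ is normal to $\mathbb K$ at $y_n$, which is the optimality condition of Step 1. The version in [11] stops if $x_n=y_n$. Convergence concerns infinite runs, so we omit this test. Every infinite run of that version is a run of the one above.

Throughout we write

$$r_n=\|x_n-y_n\|^2+\|p_n-y_n\|^2,\qquad \Delta_n=f(x_n,p_n)-f(x_n,y_n)-f(y_n,p_n).$$

By (f2), $\Delta_n\le cr_n$.

**Theorem 3.1** *Assume (f1)–(f4) and $\Omega\ne\emptyset$. Then every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $P_\Omega(0)$, the unique element of least norm in $\Omega$.*

*Proof* We use only the following property of the step sizes: there are $\delta>0$ and $N$ such that

$$\inf_n\zeta_n>0\qquad\text{and}\qquad 2\zeta_n\Delta_n\le(1-\delta)r_n\quad(n\ge N). \tag{3}$$

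For Algorithm 1 it holds with $\delta=1-2c\zeta$ and $N=0$.

*The recursion.* Let $z\in\mathbb K\subset\mathbb E_n$. Lemma 2.1(ii), applied to the definition of $p_n$, gives

$$2\zeta_nf(y_n,p_n)+\|x_n-p_n\|^2+\|p_n-z\|^2\le2\zeta_nf(y_n,z)+\|x_n-z\|^2. \tag{4}$$

Since $p_n\in\mathbb E_n$ and $\omega_n$ is a subgradient,

$$
\begin{aligned}
r_n-\|x_n-p_n\|^2&=2\langle x_n-y_n,p_n-y_n\rangle\\
&\le2\zeta_n\langle\omega_n,p_n-y_n\rangle\le2\zeta_n\big[f(x_n,p_n)-f(x_n,y_n)\big].
\end{aligned}\tag{5}
$$

Adding (4) and (5) and using (3), we find

$$\|p_n-z\|^2+\delta r_n\le\|x_n-z\|^2+2\zeta_nf(y_n,z)\qquad(z\in\mathbb K,\ n\ge N). \tag{6}$$

By (f3), $\Omega$ is weakly sequentially closed, so it has an element of least norm. Let $q$ be any such element and put $s_n=\|x_n-q\|^2$. By (f1), $f(y_n,q)\le0$.

The point $x_{n+1}$ is a convex combination of $x_n$, $p_n$ and $0$, in which $0$ has weight $\alpha_n$. Apply Lemma 2.1(i) with $z=q$, keeping from the sum on its left only the term belonging to $0$. Together with (6) at $z=q$, this yields, for $n\ge N$,

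$$
\begin{aligned}
s_{n+1}+\alpha_n\|x_{n+1}\|^2&\le(1-\alpha_n-\beta_n)s_n+\beta_n\|p_n-q\|^2+\alpha_n\|q\|^2\\
&\le(1-\alpha_n)s_n-\delta\beta_nr_n+\alpha_n\|q\|^2 .
\end{aligned}\tag{7}
$$

*The limit.* Fix $\varepsilon>0$ and let

$$J=\{n\ge N:\ s_{n+1}\ge s_n-\varepsilon\alpha_n\}.$$

This set is infinite, since otherwise $\sum_n\alpha_n=\infty$ would force $s_n\to-\infty$. By (7),

$$s_n+\|x_{n+1}\|^2+\delta\frac{\beta_n}{\alpha_n}\,r_n\le\|q\|^2+\varepsilon\qquad(n\in J). \tag{8}$$

Hence, along $J$, the sequence $x_n$ is bounded and $r_n\to0$. It follows that $y_n-x_n$, $p_n-x_n$ and $x_{n+1}-x_n=\beta_n(p_n-x_n)-\alpha_nx_n$ all tend to $0$ along $J$.

Let $\sigma=\limsup_{n\in J}s_{n+1}$, and pass to a subsequence of $J$ along which $s_{n+1}\to\sigma$ and $x_n\rightharpoonup w$. Along it we also have $s_n\to\sigma$, $x_{n+1}\rightharpoonup w$ and $y_n\rightharpoonup w$, so $w\in\mathbb K$. For every $z\in\mathbb K$, (f3) and (6) give, along this subsequence,

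$$f(w,z)\ge\limsup f(y_n,z)\ge\lim\frac{\|p_n-z\|^2-\|x_n-z\|^2}{2\zeta_n}=0.$$

Thus $w\in\Omega$, and so $\|w\|\ge\|q\|$. Taking the lower limit in (8) gives $\sigma+\|w\|^2\le\|q\|^2+\varepsilon$. Therefore $\sigma\le\varepsilon$.

At every index $k\ge N$ outside $J$ we have $s_{k+1}<s_k$. So for $n>\min J$ we have $s_n\le s_{j+1}$, where $j$ is the last element of $J$ before $n$. Since $j\to\infty$ with $n$, we obtain $\limsup_{n\to\infty}s_n\le\sigma\le\varepsilon$.

As $\varepsilon$ was arbitrary, $x_n\to q$. A sequence has only one limit, so $q$ is the only element of least norm in $\Omega$. □

The second method of [11] does not require $c_1$ and $c_2$ to be known.

---

**Algorithm 2** (Adaptive step size [11])

**Step 0.** Take $x_0\in\mathbb E$, weights satisfying (2), $\zeta_0>0$ and $\eta\in(0,1)$.

**Steps 1–3.** Compute $y_n$, $p_n$ and $x_{n+1}$ as in Algorithm 1.

**Step 4.** Before repeating, let
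$$\zeta_{n+1}=\begin{cases}\min\Big\{\zeta_n,\dfrac{\eta r_n}{2\Delta_n}\Big\}&\text{if }\Delta_n>0,\\[1ex] \zeta_n&\text{otherwise.}\end{cases}$$

---

**Lemma 3.2** *Under (f2), the step sizes of Algorithm 2 satisfy (3).*

*Proof* The sequence $\{\zeta_n\}$ is non-increasing, and $\Delta_n\le cr_n$ gives $\zeta_n\ge\min\{\zeta_0,\eta/(2c)\}$. Hence $\zeta_n/\zeta_{n+1}\to1$. Step 4 ensures $2\zeta_{n+1}\Delta_n\le\eta r_n$, that is, $2\zeta_n\Delta_n\le\eta(\zeta_n/\zeta_{n+1})r_n$. So (3) holds with $\delta=(1-\eta)/2$ and $N$ large. □

**Theorem 3.3** *Assume (f1)–(f4) and $\Omega\neq\emptyset$. Then every sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to $P_\Omega(0)$.*

*Proof* The step sizes enter the proof of Theorem 3.1 only through (3), which holds by Lemma 3.2. □

**Remark 3.4** The hypotheses are invariant under translation. Hence, if $\alpha_nu$ is added to the update in Step 3 for a fixed $u\in\mathbb E$, both methods converge strongly to $P_\Omega(u)$. The choice $\beta_n=1-\alpha_n$ then gives a Halpern scheme of the kind studied in [7].

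## 4 Applications

We recover the two applications considered in [11], with the operator conditions behind (f2) imposed on the whole space. For $\mathcal G:\mathbb E\to\mathbb E$ and $f(x,y)=\langle\mathcal Gx,y-x\rangle$, problem (EP) is the variational inequality for $\mathcal G$ on $\mathbb K$. The algorithms then use

$$\omega_n=\mathcal Gx_n,\qquad y_n=P_{\mathbb K}(x_n-\zeta_n\mathcal Gx_n),\qquad p_n=P_{\mathbb E_n}(x_n-\zeta_n\mathcal Gy_n),$$

where $P$ denotes the metric projection.

**Corollary 4.1** *Let $\mathcal G$ be $L$-Lipschitz on $\mathbb E$ with $L>0$. Suppose that this $f$ satisfies (f1) and (f3) and that the variational inequality has a solution. Then Algorithm 1 with $0<\zeta<1/L$ and Algorithm 2 converge strongly to its solution of least norm.*

*Proof* Condition (f4) is clear. The left side of (1) equals $\langle\mathcal Gx-\mathcal Gy,z-y\rangle$, so (f2) holds with $c_1=c_2=L/2$. □

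**Corollary 4.2** *Let $\mathcal T:\mathbb E\to\mathbb E$, $\mathcal G=I-\mathcal T$ and $\kappa\in[0,1)$ satisfy*
$$\|\mathcal Tx-\mathcal Ty\|^2\le\|x-y\|^2+\kappa\|\mathcal Gx-\mathcal Gy\|^2\qquad(x,y\in\mathbb E).$$
*Suppose that $\mathcal T$ maps $\mathbb K$ into itself, is weakly sequentially continuous on $\mathbb K$, and has a fixed point there. Then Algorithm 1 with $0<\zeta<(1-\kappa)/2$ and Algorithm 2 converge strongly to the fixed point of least norm in $\mathbb K$.*

*Proof* The displayed inequality is equivalent to
$$\langle\mathcal Gx-\mathcal Gy,x-y\rangle\ge\tfrac{1-\kappa}2\|\mathcal Gx-\mathcal Gy\|^2.$$
Hence $\mathcal G$ is $\frac2{1-\kappa}$-Lipschitz and monotone, and (f1) holds. If $y_n\rightharpoonup w$ in $\mathbb K$, monotonicity and weak continuity give
$$\langle\mathcal Gy_n,z-y_n\rangle\le\langle\mathcal Gy_n,z-w\rangle+\langle\mathcal Gw,w-y_n\rangle\to\langle\mathcal Gw,z-w\rangle,$$
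which is (f3). Fixed points in $\mathbb K$ solve (EP). Conversely, testing a solution $q$ with $y=\mathcal Tq$ gives $\mathcal Gq=0$. Now apply Corollary 4.1. □

## 5 Numerical illustration

The following example, whose iterates can be computed exactly, shows that assuming (1) only for $x,y,z\in\mathbb K$ is insufficient for either method.

**Example 5.1** Let $\mathbb E=\mathbb R$, $\mathbb K=[1,2]$ and

$$f(x,y)=m(x)(x-2)(y-x),\qquad m(x)=\begin{cases}4^{1/x}&\text{if }0<x<1,\\1&\text{otherwise.}\end{cases}$$

For $x,y,z\in\mathbb K$ we have
$$f(x,y)+f(y,x)=-(x-y)^2,\qquad f(x,z)-f(x,y)-f(y,z)=(x-y)(z-y).$$
So (f1) holds, and (1) holds on $\mathbb K$ with $c_1=c_2=\frac12$. Conditions (f3) and (f4) are clear, and $\Omega=\{2\}$.

Take $x_0=1$, $\alpha_n=\frac1{n+2}$, $\beta_n=\frac14$ and $\zeta=\zeta_0=\eta=\frac12$. These choices are admissible in [11]. The first step gives

$$y_0=\tfrac32,\quad \mathbb E_0=\mathbb R,\quad p_0=\tfrac54,\quad x_1=\tfrac9{16},\quad r_0=\tfrac5{16},\quad\Delta_0=\tfrac18,$$

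so $\zeta_1=\frac12$ in both algorithms. We claim that

$$x_n=\frac9{8(n+1)}\quad\text{and}\quad\zeta_nm(x_n)\ge1\qquad(n\ge1). \tag{9}$$

This is true for $n=1$. If it holds for $n$, then
$$x_n-\zeta_n\omega_n=x_n+\zeta_nm(x_n)(2-x_n)\ge2,$$
so $y_n=2$ and $\mathbb E_n\supset(-\infty,2]$. Since $f(2,\cdot)=0$, we get $p_n=x_n$ and $x_{n+1}=(1-\alpha_n)x_n=\frac9{8(n+2)}$.

In Algorithm 1, $\zeta_{n+1}m(x_{n+1})>\frac12\cdot4>1$. In Algorithm 2, $r_n=2(2-x_n)^2$ and $\Delta_n=m(x_n)(2-x_n)^2$, so $\zeta_{n+1}=1/(2m(x_n))$ and $\zeta_{n+1}m(x_{n+1})=4^{8/9}/2>1$. This proves (9).

Thus $x_n\neq y_n$ for all $n$, and both methods converge to $0$, which is not even feasible.

## 6 Conclusion

Under (f1)–(f4), and when a solution exists, strong convergence of both methods of [11] follows from the single recursion (7), examined at the steps where the squared distance to the solution falls by at most $\varepsilon\alpha_n$. The argument uses the step sizes only through (3), and it replaces the positive lower bound on $\beta_n$ by $\alpha_n/\beta_n\to0$. Example 5.1 shows that the Lipschitz-type condition cannot be confined to the feasible set.
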